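# TIGHT COMMUNICATION COMPLEXITY OF PERSONALIZED FEDERATED BILEVEL OPTIMIZATION WITH TRANSLATED LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower-level constraints can make a personalized federated bilevel problem nonsmooth even when every loss is smooth. We determine the resulting communication cost when each of $m$ clients restricts its model to a closed convex set translated by the shared model. For linear upper-level losses, isotropic quadratic lower-level losses, full participation and unrestricted messages, finding a point with an $\eta$-Clarke subgradient of norm at most $\epsilon$ takes

$$\Theta\Big(\frac{\Delta}{\eta\epsilon}\min\Big\{m^{1/4}\Big(\frac L\epsilon\Big)^{1/2},\ \Big(\frac L\epsilon\Big)^{2}\Big\}\Big)$$

rounds. Here $L$ is the upper-level Lipschitz constant and $\Delta$ is the initial gap. We assume $m\ge4$, small $\epsilon/L$, $L\eta\le\Delta\le L^2\eta/\epsilon$, and polynomially large dimension. (i) The lower bound covers all randomized methods that access the sets by projection, with any prescribed number of local projections per round. (ii) The matching algorithm uses exact local solves, and extends to sufficiently smooth nonlinear losses when $\eta$ is at most a data-dependent multiple of $\epsilon$. For $m=o((L/\epsilon)^6)$ it beats the rate $\eta^{-1}\epsilon^{-3}$ of general Lipschitz optimization. (iii) If the translation misses two lower-level coordinates, four clients already force that general rate.

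## 1 INTRODUCTION

In personalized federated learning, each client adapts a shared model to its own data, and a constraint can limit this adaptation. Anonymous (2027), henceforth the *source paper*, formulates this as a bilevel problem with client-specific feasible sets. Its Lemma A.11 and Table 3 single out translated convex sets, and its personalization experiment uses a ball around the shared model. We study the corresponding problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m\tilde f_i(x,y_i(x))\quad\text{s.t.}\quad y_i(x)=\arg\min_{y\in x+Y_i}h_i(y),\tag{PFBO}$$

where each $Y_i\subseteq\mathbb R^n$ is nonempty, closed and convex. We call an instance *linear-quadratic* if every $\tilde f_i$ is linear and $h_i(y)=\frac12\|y\|^2$.

Let $\partial_\eta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\eta$ of $x$. The goal is an output $\bar x$ with

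$$\mathbb E\,\mathrm{dist}^2(0,\partial_\eta f(\bar x))\le\epsilon^2.\tag{1}$$

The source paper's $\varepsilon$ is our $\epsilon^2$. Its Theorem 3.5 gives a round bound with leading term $n^{3/2}\eta^{-1}\epsilon^{-4}$, by treating $f$ as an arbitrary Lipschitz function. We ask how far this can be improved when the constraints are the only cause of nonsmoothness.

**Key challenges.** *(i)* Hard Lipschitz functions need not arise from (PFBO). Indeed, our upper bound shows that with few clients the problem is strictly easier. *(ii)* A projection is a nonlocal query, and a client can make many of them between rounds. *(iii)* Each local objective can be smoothed along a single direction. However, a certificate for $\partial_\eta f$ must combine the clients' gradients at common points, so they must share one perturbation.

**Approach and contributions.**

(i) *A lower bound that grows with the number of clients.* We construct linear-quadratic instances requiring the number of rounds in the abstract. They satisfy Assumption 2.1 of the source paper, have no noise, and have lower-level condition number one.

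(ii) *A matching algorithm.* We smooth along a subspace of dimension at most $m$. This gives a gradient field with Lipschitz constant $O(L\sqrt m/\eta)$, independent of $n$. No constraint qualification is needed.

(iii) *The role of full translation.* For sets $(x,0,0)+Y_i\subseteq\mathbb R^{n+2}$, which the source paper also allows, four clients require $\Omega(\Delta L^2\eta^{-1}\epsilon^{-3})$ rounds.

Table 1: Leading terms, with $L$ and $\Delta$ suppressed. Our conditions are stated in Section 3.

| Result | Setting | Bound |
|---|---|---|
| Source paper, Theorem 3.5 | Lipschitz upper level, stochastic, partial participation | $O(n^{3/2}\eta^{-1}\epsilon^{-4})$ |
| Cutkosky et al. (2023) | general Lipschitz, gradient queries | $O(\eta^{-1}\epsilon^{-3})$ |
| Kornowski (2026) | general Lipschitz, zero-respecting gradient queries | $\Omega(\eta^{-1}\epsilon^{-3})$ |
| Theorem 3.1 | smooth losses, exact local solves, full participation | $O(\eta^{-1}\min\{m^{1/4}\epsilon^{-3/2},\epsilon^{-3}\})$ |
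| Theorem 3.2 | linear-quadratic, randomized, local projections | $\Omega(\eta^{-1}\min\{m^{1/4}\epsilon^{-3/2},\epsilon^{-3}\})$ |

**Related work and gaps in the literature.** For linear inequality constraints in the lower level, Kornowski et al. (2024) obtain $\tilde O(n\eta^{-1}\epsilon^{-3})$ gradient calls, or $\tilde O(\eta^{-1}\epsilon^{-4})$ given optimal multipliers. The closest lower bound is Kornowski (2026). Xia and Yuan (2026) prove an $\Omega(n\eta^{-1}\epsilon^{-3})$ bound for stochastic function values. Neither lower bound concerns objectives generated by convex constraints, or allows local computation between rounds.

Our chain of blocks, including a monotone term that dominates the derivatives of the gates, follows Kornowski (2026). We replace his shifted median with the play operator from hysteresis theory. We also use local smoothing of hard instances (Guzmán and Nemirovski, 2015), alternation between clients (Arjevani and Shamir, 2015), and flat zones with random rotations (Woodworth and Srebro, 2016). The extension in Lemma A.5 is of Whitney type.

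The outer loop of our algorithm is the online-to-nonconvex conversion of Cutkosky et al. (2023), who also used optimism to accelerate it on smooth objectives. We run it with the extragradient step of Nemirovski (2004). Symmetry of a solution Jacobian was used for differentiation by Domke (2010). Here it yields a low-dimensional smoothing.

## 2 ALGORITHM OUTLINE

**Assumption 2.1.** For every client $i$, the following hold.

(i) Upper level. $\tilde f_i$ is $L_0$-Lipschitz and has an $L_1$-Lipschitz gradient.

(ii) Lower level. $\kappa^{-1}I\preceq\nabla^2h_i\preceq I$, and $\nabla^2h_i$ is $L_2$-Lipschitz.

(iii) Gap. $f(0)-\inf f\le\Delta$.

The normalization in (ii) loses nothing, because scaling $h_i$ does not change $y_i$. Set $L=\kappa L_0$ and $\ell=\kappa^2(2L_1+LL_2)$. Linear-quadratic instances have $L=L_0$ and $\ell=0$. In describing the algorithm, we scale the upper level so that $L=1$.

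After one lower-level solve, client $i$ can compute

$$p_i(x)=\nabla h_i(y),\qquad a_i(x)=\nabla_x\tilde f_i(x,y),\qquad v_i(x)=[\nabla^2h_i(y)]^{-1}\nabla_y\tilde f_i(x,y),$$

where $y=y_i(x)$. Lemma A.1 shows that the discontinuous part of its hypergradient is the derivative of the Lipschitz map $p_i$ along $v_i$. Averaging along $v_i$ therefore removes the discontinuity. To do this for all clients together, the server forms

$$V=[v_1,\dots,v_m],\qquad B=(I+V^\top V)^{1/2},\qquad W=VB^{-1}.$$

Let $\nu=\eta/100$ and $\tau=\nu/\sqrt m$. Let $u$ be uniform in the unit ball of $\mathbb R^n$. Independently, let $\xi\in[-1,1]^m$ have independent coordinates with density $\cos^2(\pi t/2)$, and put $\sigma_j=\pi\tan(\pi\xi_j/2)$. Define

$$X(x)=x+\tau W(x)\xi+\nu u,$$

$$\mathsf G(x)=\frac1m\sum_{i=1}^m\Big[a_i(x)+\frac{\langle\sigma,B(x)e_i\rangle}{\tau}\big(p_i(X(x))-p_i(x)\big)\Big].$$

Let $\mathrm{Est}(x,d)$ be the mean of $K$ independent copies of $\mathsf G(x+sd)$, with $s$ uniform on $[0,1]$. Computing it takes two rounds, each with $K$ solves per client. The first round collects $a_i,v_i,p_i$ at the sampled points, and the second collects $p_i$ at their perturbations.

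**Algorithm 1** (Subspace-smoothed extragradient method)

> **Input:** $J,T,K,\gamma$. Let $\Pi$ project onto the centered ball of radius $\eta/(2T)$.
> **for** $J$ epochs, starting at the origin **do**
> &emsp;Let $x_0$ be the current point and set $q_0=0$.
> &emsp;**for** $t=1,\dots,T$ **do**
> &emsp;&emsp;$g_t'=\mathrm{Est}(x_{t-1},q_{t-1})$ and $d_t=\Pi(q_{t-1}-\gamma g_t')$
> &emsp;&emsp;$g_t=\mathrm{Est}(x_{t-1},d_t)$ and $q_t=\Pi(q_{t-1}-\gamma g_t)$
> &emsp;&emsp;$x_t=x_{t-1}+d_t$
> &emsp;Record $\bar g=\frac1T\sum_tg_t$ and continue from $x_T$.
> **return** the starting point of an epoch with smallest $\|\bar g\|$.

The lower bound applies to the following class.

**Definition 2.2.** A *$K$-local method* knows all $\tilde f_i$ and $h_i$ and may use shared randomness. In each round, every client makes at most $K$ adaptive calls to $\Pi_{Y_i}$ at arbitrary points. All queries and answers become public at the end of the round. The output is any measurable function of the transcript and the randomness.

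**Remark 2.3.** This class contains the source paper's personalized algorithm under every participation rule, for $K$ large enough. On linear-quadratic instances it also contains Algorithm 1, because one solve is one projection.

## 3 CONVERGENCE ANALYSIS AND LOWER BOUNDS

Write

$$R^\star=\frac{\Delta}{\eta\epsilon}\min\big\{m^{1/4}(L/\epsilon)^{1/2},\ (L/\epsilon)^2\big\}.$$

**Theorem 3.1.** Suppose Assumption 2.1 holds, $\epsilon\le L$, $\Delta\ge L\eta$ and $\ell\eta\le\epsilon$. With full participation and exact local solves, Algorithm 1 can be tuned to satisfy (1) in $O(R^\star)$ rounds. The number $K$ is polynomial in $m$, $L/\epsilon$ and $\Delta/(\eta\epsilon)$, and is independent of $n$.

**Theorem 3.2.** There are absolute constants $c,C>0$ with the following property. Let $m\ge4$, $K\ge1$, and

$$\epsilon\le cL,\qquad L\eta\le\Delta\le L^2\eta/\epsilon,\qquad n\ge m+C(L/\epsilon)^{10}\log(KmL/\epsilon).$$

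(i) [Communication lower bound] For every $K$-local method using at most $cR^\star$ rounds, there is a linear-quadratic instance satisfying Assumption 2.1, with $L_0=L$, on which

$$\mathbb P\big[\mathrm{dist}(0,\partial_\eta f(\bar x))\ge2\epsilon\big]\ge9/10.$$

In particular, (1) fails.

(ii) [Partial translation] Let $m=4$, and let the feasible sets be $(x,0,0)+Y_i\subseteq\mathbb R^{n+2}$. Then the same conclusion holds for methods using at most $c\Delta L^2/(\eta\epsilon^3)$ rounds.

*Proof sketch.* Complete proofs are in the appendix.

*Step 1: A chain at several scales.* We build a chain with about $\Delta/(\eta\epsilon)$ blocks of length $k$. Two groups of clients must alternate to advance through a block. We also build coarser versions that reveal no additional coordinates.

*Step 2: One coordinate per client.* Client $i$ holds a function $\Psi_i$ with Lipschitz gradient. Its derivative in an extra coordinate $z_i$ equals the chain for small $|z_i|$ and becomes coarser as $|z_i|$ grows. A perturbation of norm $\eta$ moves most $z_i$ by only $O(\eta/\sqrt m)$. This permits $k^2\asymp\sqrt m\,L/\epsilon$, until $k$ reaches $(L/\epsilon)^2$.

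*Step 3: Convex constraints.* We recover this derivative, up to an arbitrarily small Lipschitz error, from one coordinate of a projection. Two further groups of clients hold cones that exclude distant stationary points. A random rotation hides the chain.

**Remark 3.3.**

*(i) The number of clients.* In the range of Theorem 3.2, the optimal number of rounds grows as $m^{1/4}$ until $m\asymp(L/\epsilon)^6$. This happens although all clients participate and have the same lower-level loss.

*(ii) Heterogeneity.* Suppose all $v_i(x)$ lie in a known subspace of dimension $d$. Take $W$ to be an orthonormal basis of it, $B=W^\top V$, $\xi\in[-1,1]^d$ and $\tau=\nu/\sqrt d$. The proof of Theorem 3.1 then gives $d^{1/4}$ in place of $m^{1/4}$. Thus the factor requires heterogeneous directions $v_i$, and different constraint sets alone do not cause it.

*(iii) Parameter ranges.* The restriction $\Delta\lesssim L^2\eta/\epsilon$ also appears in Kornowski (2026) and Xia and Yuan (2026). If $\ell\eta>\epsilon$, Theorem 3.1 applies with the smaller radius $\epsilon/\ell$.

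## 4 CONCLUSION

We determined, up to absolute constants and in the stated range, the round complexity of linear-quadratic personalized bilevel problems with translated convex constraints. With few clients the rate is $\eta^{-1}\epsilon^{-3/2}$, and with many it is $\eta^{-1}\epsilon^{-3}$. The upper bound uses smooth losses, full participation and polynomially many vectors per message. We have not determined the optimal rate for short messages or partial participation, although the lower bound applies to both.

## REFERENCES

Anonymous. Complexity guarantees for heterogeneous federated bilevel optimization with lower-level constraints. Submitted to ICLR, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

H. Attouch and D. Azé. Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. *Ann. Inst. H. Poincaré C*, 10, 1993.

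A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

J. Domke. Implicit differentiation by perturbation. *NeurIPS*, 2010.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

G. Kornowski, S. Padmanabhan, K. Wang, J. Zhang, and S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15, 2004.

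B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

## A APPENDIX

### A.1 Notation and preliminaries

The letters $c,C$ denote absolute constants that may change between occurrences. We write $D_v$ for a directional derivative and $D_z$ for a partial derivative. Derivatives of Lipschitz maps are understood almost everywhere.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set. Hence, for Lipschitz $F$ and $a>0$,

$$D_vF\le-a\ \text{ a.e. on }\{\|x'-x\|<\delta\}\quad\Longrightarrow\quad\mathrm{dist}(0,\partial_{\delta/2}F(x))\ge a/\|v\|.\tag{2}$$

For a bounded $1$-Lipschitz function $\chi$, define

$$\mathcal S_s\chi(u)=\sup_a\inf_b\Big\{\chi(u+a+b)+\frac{3\|b\|^2}{4s}-\frac{3\|a\|^2}{2s}\Big\}.$$

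This function is differentiable with a $(3/s)$-Lipschitz gradient (Lasry and Lions, 1986; Attouch and Azé, 1993). It takes values in $[\inf\chi,\sup\chi]$. Shrinking $a$ and $b$ radially shows that they can be restricted to $\|a\|\le s/3$ and $\|b\|\le2s/3$. Consequently,

$$|\mathcal S_s\chi-\chi|\le s,\qquad \mathcal S_s\chi(u')-\mathcal S_s\chi(u)\le\sup_{\|e\|\le s}[\chi(u'+e)-\chi(u+e)].\tag{3}$$

### A.2 The upper bound

Throughout this subsection, $L=1$.

**Lemma A.1.** The map $p_i$ is $1$-Lipschitz, and its Jacobian $S_i$ is symmetric. The maps $a_i,v_i$ are $\ell$-Lipschitz and bounded by $1$. Moreover, $\nabla f=\frac1m\sum_i(a_i+S_iv_i)$, so $f$ is $2$-Lipschitz.

*Proof.* The function $E_i(x)=\min_{w\in Y_i}h_i(x+w)$ is convex. Using the feasible point $y_i(x)+x'-x$ gives

$$E_i(x')\le E_i(x)+\langle p_i(x),x'-x\rangle+\tfrac12\|x'-x\|^2.$$

Thus $E_i$ is $1$-smooth with gradient $p_i$, which proves the first claim.

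It follows that $y_i=(\nabla h_i)^{-1}\circ p_i$ is $\kappa$-Lipschitz, with Jacobian $[\nabla^2h_i]^{-1}S_i$. The chain rule and the symmetry of $S_i$ give the gradient formula. Finally, $[\nabla^2h_i]^{-1}$ is bounded by $\kappa$ and is $\kappa^2L_2$-Lipschitz, which gives the bounds on $a_i,v_i$. □

**Lemma A.2.** Suppose $\nu\ell\le1$. Let $g(x)=\mathbb E\,\mathsf G(x)$ and $P(x)=\mathbb Ef(X(x))$. Then:

(i) $\|g\|\le2$, $\mathbb E\|\mathsf G(x)\|^2\le100m$, and $\mathrm{dist}(g(x),\partial_{2\nu}f(x))\le4\nu\ell$.

(ii) $|P-f|\le4\nu$, and $P(x+d)-P(x)\le\int_0^1\langle g(x+sd),d\rangle\,ds+6\nu\ell\|d\|$.

(iii) $g$ is $H$-Lipschitz, where $H=12\sqrt m/\nu$.

*Proof.* We have $\|W\|\le1$, $WBe_i=v_i$, $\|Be_i\|\le\sqrt2$ and $\|X(x)-x\|\le2\nu$.

For symmetric matrices $Z,Z'$ and a $1$-Lipschitz scalar function $\varphi$, expansion in the two eigenbases gives $\|\varphi(Z)-\varphi(Z')\|_F\le\|Z-Z'\|_F$. Apply this to $Z=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$ with $\varphi(t)=t/\sqrt{1+t^2}$ and with $\varphi(t)=\sqrt{1+t^2}$. This gives

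$$\|W(x)-W(x')\|_F\le\sqrt m\,\ell\|x-x'\|,\qquad\|B(x)-B(x')\|_F\le\sqrt{2m}\,\ell\|x-x'\|.\tag{4}$$

In particular,

$$\big(\mathbb E\|X(x')-X(x)-(x'-x)\|^2\big)^{1/2}\le\nu\ell\|x-x'\|.\tag{5}$$

The vector $\sigma$ is the negative logarithmic gradient of the density of $\xi$. It satisfies $\mathbb E\sigma=0$ and $\mathbb E\sigma\sigma^\top=\pi^2I$. Since $X=X(x)$ has a density, $p_i$ is differentiable at $X$ almost surely. Integration by parts in $\xi$ gives

$$\tau^{-1}\mathbb E[\langle\sigma,b\rangle p_i(X)]=\mathbb E[S_i(X)]\,Wb\qquad\text{for all }b\in\mathbb R^m.\tag{6}$$

(i) By (6), $g(x)=\frac1m\sum_i\big(a_i(x)+\mathbb E[S_i(X)]v_i(x)\big)$. This has norm at most $2$ and is within $4\nu\ell$ of $\mathbb E\nabla f(X)\in\partial_{2\nu}f(x)$. Also,

$$(\mathbb E\|\mathsf G\|^2)^{1/2}\le1+2\sqrt2\,\pi\nu/\tau\le10\sqrt m.$$

(ii) The first bound follows because $f$ is $2$-Lipschitz. By (5), $P$ is Lipschitz, and $P(x+d)$ differs from $\mathbb Ef(X(x)+d)$ by at most $2\nu\ell\|d\|$. The latter function has gradient $\mathbb E\nabla f(X(x))$ at $d=0$. Hence $D_dP\le\langle g,d\rangle+6\nu\ell\|d\|$ wherever this derivative exists. Integrate along the segment.

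(iii) Change $a_i$, $X$ and $B$ in turn from their values at $x$ to their values at $x'$. Per unit of $\|x-x'\|$:

- The first change costs at most $\ell$.
- The second costs at most $\sqrt2\,\pi(1+\nu\ell)/\tau$, by (5) and Cauchy–Schwarz.
- The third costs at most $\sqrt2\,\ell$, by (4) and (6).

Since $\ell\le1/\tau$, the sum is at most $12/\tau$. □

**Proof of Theorem 3.1.** We have $\nu\ell\le\epsilon/100$. Put $\zeta=\epsilon/100$, $J=\lceil50\Delta/(\eta\epsilon)\rceil$ and $b=\eta/(2T)$. By Chebyshev's inequality, $K=O(JTm/\epsilon^4)$ ensures that all $2JT$ estimates are within $\zeta$ of their conditional means, except with probability $\epsilon^2/8$. Work on this event.

Add the optimality inequalities of the two projections in Algorithm 1 and apply Young's inequality. For every $\|e\|\le b$,

$$2\gamma\langle g_t,d_t-e\rangle\le\|q_{t-1}-e\|^2-\|q_t-e\|^2+\gamma^2\|g_t-g_t'\|^2-\|d_t-q_{t-1}\|^2.$$

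We use whichever of the following two tunings has smaller $T$.

- Take $\gamma=1/H$ and $T=\lceil4\sqrt{H\eta/\epsilon}\rceil$. Since $\|g_t-g_t'\|\le\frac H2\|d_t-q_{t-1}\|+2\zeta$, we get $\sum_t\langle g_t,d_t-e\rangle\le Hb^2/2+4T\zeta^2/H\le Tb\epsilon/20$.
- Take $T=\lceil10^4/\epsilon^2\rceil$ and $\gamma=b/(5\sqrt T)$. Since $\|g_t-g_t'\|\le5$, the same sum is at most $5b\sqrt T\le Tb\epsilon/20$.

Choose $e$ with $\langle\bar g,e\rangle=-b\|\bar g\|$. Lemma A.2(ii) gives, for each epoch,

$$P(x_T)-P(x_0)\le\tfrac\eta2\big(-\|\bar g\|+0.12\,\epsilon\big).$$

Since $P(0)-\inf P\le\Delta+8\nu\le2\Delta$, some epoch has $\|\bar g\|\le\epsilon/5$.

All segments of an epoch lie within $\eta/2$ of its start. By Lemma A.2(i), the output therefore satisfies

$$\mathrm{dist}(0,\partial_\eta f(\bar x))\le\epsilon/5+\zeta+4\nu\ell\le\epsilon/4.$$

On the exceptional event this distance is at most $2$, so (1) holds. The number of rounds is $4JT=O(R^\star)$. □

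### A.3 The hard instance

The auxiliary symbols of Section 2 and Appendix A.2 are not used below. Put $m'=\lfloor m/4\rfloor$. Fix integers $k\ge20$, $N\ge2$ and a real $M\ge1$ such that

$$N\le M^2k,\qquad k^3\le M^2m'.\tag{7}$$

Set

$$\theta=\frac1{100k},\qquad\tau=\frac Mk,\qquad\delta=c_0\sqrt k,\qquad\rho=C_\rho M^2k^{3/2}.$$

Here $c_0$ is a small absolute constant and $C_\rho$ is a large one. The constants $C$ in Lemmas A.3–A.7 do not depend on them. Throughout, $g\in\{0,1\}$, and $j\equiv g$ means congruence modulo $2$.

**Lemma A.3 (One block).** There are functions $r_q^g:\mathbb R^k\to[-2,2]$ for $q=0,1,\dots$, equal to zero when $2^q>k$, with the following properties.

(i) Each is coordinatewise nonincreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. Its gradient is $Ck2^{-q}$-Lipschitz, and $|r_q^g-r_{q+1}^g|\le C2^q/k$.

(ii) $D_{u_j}r_q^g=0$ whenever $|u_j|>3$.

(iii) If $j\equiv g$, then on $\{|u_i|\le\theta\text{ for all }i\ge j\}$ the function $r_q^g$ depends only on $u_1,\dots,u_{j-1}$.

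(iv) If at least $k/2$ coordinates of $u$ lie in $[-1,1]$, then $D_{\mathbf 1}(r_0^0+r_0^1)(u)\le-1/2$.

*Proof.* Let $o_j=10(j-1)\theta\le1/10$, and let $\mathrm{clip}$ be the projection onto $[-2,2]$. Define

$$P_1=u_1,\qquad P_j=\mathrm{median}(u_j-o_j,\ P_{j-1},\ u_j+o_j),\qquad\chi(u)=-\frac1k\sum_{j=1}^k\mathrm{clip}(P_j).$$

Each $P_j$ is piecewise affine, nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. It equals $u_i\pm o_i$ for some $i\le j$, and $|P_j-u_j|\le o_j$. Since $o_j-o_{j-1}=10\theta$,

$$|u_{j-1}|,|u_j|\le5\theta\quad\Longrightarrow\quad P_j=P_{j-1}.\tag{8}$$

Thresholding at level $s$ means the map $t\mapsto\mathrm{sign}(t)(|t|-s)_+$. Let $\chi_0^g$ be $\chi$ evaluated after thresholding the coordinates $j\equiv g$ at level $2\theta$. For $q\ge1$, let $\chi_q^g$ be $\chi$ evaluated after thresholding all coordinates at level $2^{q+1}\theta$. For $2^q\le k$, put $r_q^g=\mathcal S_{2^q\theta}\chi_q^g$.

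(i) Monotonicity and the Lipschitz bound pass through (3), and the smoothness is that of $\mathcal S$. For $2^q\le k$ we have $|r_q^g-\chi|\le3\cdot2^q\theta$, which bounds consecutive differences. At the last nonzero level, the difference is at most $2\le4\cdot2^q/k$.

(ii) Clipping commutes with the median. Thus $\chi$ is locally independent of $u_j$ when $|u_j|>2.1$. Thresholding and smoothing move a coordinate by at most $0.03$, so (3) gives the claim.

(iii) By (3), it suffices to check the claim for $\chi_q^g$ when $|u_i|\le\theta+2^q\theta$ for all $i\ge j$. For $q\ge1$, all these coordinates are thresholded to zero. For $q=0$, coordinate $j$ is thresholded to zero, and (8) gives $P_i=P_j$ for every $i>j$.

(iv) Fix $0<t\le\theta$ and vectors $e^0,e^1$ of norm at most $\theta$. Consider an index $j$ with $|u_j|\le1$. For $s\in[0,t]$, let $P^g(s)$ be the value of $P_j$ used in $\chi_0^g(u+e^g+s\mathbf 1)$.

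We have $|P^g(s)-P_j(u)|\le4\theta$, so this value is not clipped. The slope of $P^g$ is $1$, except on intervals where $P^g=\pm o_i$ for some $i\equiv g$. If both $P^0$ and $P^1$ had such an interval, two distinct offsets would differ by at most $8\theta$. This is impossible, since offsets differ by at least $10\theta$.

Hence $P^0+P^1$ increases by at least $t$. Summing over $j$ gives

$$\sum_g\big[\chi_0^g(u+e^g+t\mathbf 1)-\chi_0^g(u+e^g)\big]\le-t/2.$$

Apply (3) and let $t\to0$. □

Now write $u=(u^1,\dots,u^N)\in\mathbb R^{kN}$, and let $\mathbf 1_b$ be the indicator vector of block $b$. Let $\mathcal I(b,j)$ be the set of all coordinates preceding position $j$ of block $b$.

Fix a smooth even function $\alpha:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

**Lemma A.4 (The chain).** There are functions $\Phi_q^g$ on $\mathbb R^{kN}$, equal to zero when $2^q>k^2$, with the following properties.

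(i) $|\Phi_q^g|\le CN$ and $\|\nabla\Phi_q^g\|\le CM$. The gradient is $Ck2^{-q}$-Lipschitz, and $|\Phi_q^g-\Phi_{q+1}^g|\le CM^22^q/k$.

(ii) $|D_{\mathbf 1_b}\Phi_q^g|\le C$ for every $b$, and $|\langle\nabla\Phi_q^g(u),u\rangle|\le CM^2k$.

(iii) Let $j\equiv g$ and $j\le k/10$. On the set where all coordinates outside $\mathcal I(b,j)$ lie in $[-\theta,\theta]$, the function $\Phi_q^g$ depends only on the coordinates in $\mathcal I(b,j)$.

(iv) If $\|\bar u^N\|_\infty\le\theta$, there is a block $b$ such that $\frac12D_{\mathbf 1_b}(\Phi_0^0+\Phi_0^1)\le-\frac14$ throughout $\|u-\bar u\|\le\delta$.

*Proof.* Put $\psi(t)=-\mathrm{sign}(t)(1-\alpha(t))$, so that $\psi'=-|\alpha'|$. Fix three more smooth functions:

- $\varphi$ is nonincreasing, has slope $-1$ on $[-1,1]$, and has slope $0$ outside $[-2,2]$.
- $\beta$ takes values in $[0,1]$, equals $0$ below $0.5$, and equals $1$ above $0.6$.
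- $\tilde\beta$ takes values in $[0,1]$, equals $1$ below $0.8$, and equals $0$ above $0.9$.

Let $d_b,\psi_b,\varphi_b$ be the averages of $\alpha,\psi,\varphi$ over the coordinates of block $b$. Put $\beta_b=\beta(d_b)$ and $\pi_b=\prod_{a<b}(1-\beta_a)$. For $2^q\le k^2$, define

$$\Phi_q^g(u)=\sum_{b=1}^N\big[C_0\psi_b+\tilde\beta(d_b)\varphi_b\big]+\sum_{b=1}^N\beta_b\pi_b\,r_q^g(u^b),\tag{9}$$

where the absolute constant $C_0$ is chosen in (iv).

(i) The first sum is separable across blocks. Its value, gradient and Hessian are bounded by $CN$, $C\sqrt{N/k}\le CM$ and $C/k$, respectively.

View the second sum as a function $\mathcal R(d,r)=\sum_b\beta_b\pi_br_b$ on $[0,1]^N\times[-2,2]^N$. For $a<b$, let $\pi_{ab}$ be the product $\pi_b$ with factor $a$ omitted. Then

$$\sum_b\beta_b\pi_b\le1,\qquad\sum_{a<b}\beta_a\beta_b\pi_{ab}\le1.\tag{10}$$

Indeed, for independent trials with success probabilities $\beta_b$, the summands are the probabilities that the first success is $b$, and that the first two successes are $a,b$.

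The function $\mathcal R$ is affine in each $\beta_b$ and linear in $r$. Direct differentiation gives, for $a<b$,

$$|D_{\beta_b}\mathcal R|\le4\pi_b,\qquad|D_{\beta_a}D_{\beta_b}\mathcal R|\le4\pi_{ab},\qquad D_{r_b}\mathcal R=\beta_b\pi_b,$$

$$D_{\beta_b}D_{r_b}\mathcal R=\pi_b,\qquad D_{\beta_a}D_{r_b}\mathcal R=-\beta_b\pi_{ab}.$$

Also, $(\beta')^2\le C\beta$, because $\beta$ is nonnegative with bounded second derivative. By (10), the gradient of $\mathcal R$ in $(d,r)$ is therefore bounded by $C$. Its Hessian is a bounded diagonal matrix plus a matrix of bounded Frobenius norm.

Each pair $(d_b,r_b)$ depends only on block $b$. Thus, for $2^q\le k$, the second sum in (9) has a gradient that is bounded by $C$ and is $Ck2^{-q}$-Lipschitz.

The difference bound follows from Lemma A.3(i) and (10), except at the last nonzero level. There $2^q>k^2/2$, and it follows from $N\le M^2k$.

(ii) The first bound follows by differentiating (9), since $|D_{\mathbf 1}r_q^g|\le1$. The gradient is supported on coordinates of absolute value at most $3$. Hence $|\langle\nabla\Phi_q^g,u\rangle|\le CM\sqrt{kN}\le CM^2k$.

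(iii) On this set, $d_a\ge0.9$ for all $a\ge b$. Thus $\tilde\beta(d_a)=0$ for $a\ge b$, and $\pi_a=0$ for $a>b$. The functions $\alpha$ and $\psi$ are constant on $[-\theta,\theta]$. Lemma A.3(iii) handles the remaining term.

(iv) Let $b$ be the first block with $d_b(\bar u)\ge0.4$. It exists because $d_N(\bar u)=1$. Each $d_a$ is $(C/\sqrt k)$-Lipschitz, so for small $c_0$ it changes by at most $0.1$ in the ball. Throughout the ball, $\pi_b=1$ and $d_b\ge0.3$.

We have $|D_{\mathbf 1_b}d_b|\le-D_{\mathbf 1_b}\psi_b$. The coefficient of $D_{\mathbf 1_b}d_b$ in the derivative of (9) is bounded by an absolute constant. Choosing $C_0$ larger than that constant gives

$$D_{\mathbf 1_b}\Phi_0^g\le\tilde\beta(d_b)\,D_{\mathbf 1_b}\varphi_b+\beta_b\,D_{\mathbf 1}r_0^g(u^b).$$

Both terms are nonpositive, and at least $kd_b$ coordinates of the block lie in $[-1,1]$. If $d_b\le0.8$, the first term is at most $-0.3$. Otherwise $\beta_b=1$, and Lemma A.3(iv) applies. □

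Let $U\in\mathbb R^{n_0\times kN}$ have orthonormal columns, where $n_0=n-2m'-1$. Put

$$\hat\Phi_q^g(w)=\alpha\big(\|w\|/(4\rho)\big)\,\Phi_q^g(U^\top w).$$

The cutoff adds at most $CN/\rho\le C$ to the gradient and $C(M/\rho+N/\rho^2)\le C/k$ to the Hessian. Thus Lemma A.4(i) also holds for $\hat\Phi_q^g$. This remains true if some columns of $U$ are replaced by zero.

Select $2m'$ *chain clients*, half with $g(i)=0$ and half with $g(i)=1$. Let $\omega=(w,z)$, where $z\in\mathbb R^{2m'}$ has one coordinate for each chain client. Define

$$\Psi^g(w,s)=s\sum_{q\ge0}\alpha\Big(\frac{s}{2^{q+1}\tau}\Big)\big(\hat\Phi_q^g-\hat\Phi_{q+1}^g\big)(w),$$

$$\Psi_i(\omega)=\Psi^{g(i)}(w,z_i)+C_1Mz_i\sqrt{\delta^2+\|z\|^2},\qquad G=\frac1{2m'}\sum_iD_{z_i}\Psi_i.$$

**Lemma A.5 (One coordinate per client).** For a sufficiently large absolute $C_1$, the following hold.

(i) $\nabla\Psi_i$ is $(\Lambda/4)$-Lipschitz, where $\Lambda=C_2M$ for an absolute $C_2\ge1$. The function $D_{z_i}\Psi_i$ is continuously differentiable.

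(ii) $G(0)-\inf G\le CN$. If $\|w\|\le2\rho$, then $\langle\nabla G(\omega),\omega\rangle\ge-CM^2k$.

(iii) Suppose $\|\bar w\|\le3\rho/2$ and the last block of $U^\top\bar w$ lies in $[-\theta,\theta]^k$. For every $\bar z$, there is a unit vector $v$ such that $D_vG\le-1/(5\sqrt k)$ within distance $\delta$ of $(\bar w,\bar z)$.

*Proof.* For $|s|\le\tau$, the sum telescopes to $\Psi^g=s\hat\Phi_0^g$. For $2^q\tau\le|s|\le2^{q+1}\tau$, it gives

$$\Psi^g=s\hat\Phi_{q+1}^g+s\,\alpha\big(s/(2^{q+1}\tau)\big)\big(\hat\Phi_q^g-\hat\Phi_{q+1}^g\big).\tag{11}$$

(i) On this range, the $ww$, $ws$ and $ss$ blocks of the Hessian are bounded, respectively, by

$$C|s|k2^{-q},\qquad CM,\qquad C|\hat\Phi_q^g-\hat\Phi_{q+1}^g|/|s|.$$

Each is at most $CM$, as is the Hessian for $|s|\le\tau$. The Hessian of $z_i\sqrt{\delta^2+\|z\|^2}$ has norm at most $3$. Finally, $D_s\Psi^g$ is a finite sum of products of smooth functions of $s$ with continuously differentiable functions of $w$.

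(ii) Write $G=G_0+C_1M\,\Gamma(\|z\|)$, where

$$G_0=\frac1{2m'}\sum_iD_s\Psi^{g(i)}(w,z_i),\qquad\Gamma(a)=\sqrt{\delta^2+a^2}+\frac{a^2}{2m'\sqrt{\delta^2+a^2}}.$$

The function $\Gamma$ is increasing on $[0,\infty)$, with $\Gamma'\ge1/2$ on $[\delta,\infty)$.

By (11), $D_s\Psi^g$ is a combination of two of the $\hat\Phi_q^g$ with bounded coefficients, and $|sD_s^2\Psi^g|\le CN$. Both claims now follow from Lemma A.4(i)–(ii) and (7).

(iii) Suppose first that $\|\bar z\|\ge3\delta$, and take $v=(0,-\bar z/\|\bar z\|)$. In the ball, $\|z\|\ge2\delta$, and the cosine of the angle between $z$ and $\bar z$ is at least $1/2$. Also, $\|\nabla G_0\|\le CM$ with $C$ independent of $C_1$. Hence $D_vG\le CM-C_1M/4\le-1$.

Otherwise, $\|z\|\le4\delta$ throughout the ball. By (7), the number of clients with $|z_i|>\tau$ is then at most

$$16\delta^2/\tau^2=16c_0^2k^3/M^2\le16c_0^2m'.\tag{12}$$

Every other client contributes exactly $\Phi_0^{g(i)}(U^\top w)$ to the sum defining $G_0$. Take $b$ from Lemma A.4(iv). Lemma A.4(ii) bounds the contribution of the exceptional clients, so

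$$D_{(U\mathbf 1_b,0)}G\le-\tfrac14+Cc_0^2\le-\tfrac15.$$

Take $v=(U\mathbf 1_b,0)/\sqrt k$. □

We now construct the feasible sets. Write $x=(\omega,t)\in\mathbb R^n$, and take $Y_i=-\mathcal C_i$ and $h_i=\frac12\|\cdot\|^2$. Then $y_i(x)=x-\Pi_{\mathcal C_i}(x)$, which is $1$-Lipschitz.

For a chain client, define

$$\phi_i=\big(\tfrac14\|\cdot\|^2-\Psi_i/\Lambda\big)^*-\tfrac12\|\cdot\|^2,$$

where the star denotes convex conjugation. The function being conjugated has Hessian between $\frac14I$ and $\frac34I$. Hence $\phi_i$ is smooth and strongly convex.

Every $\omega^\circ$ has a unique *preimage* $\omega'$ satisfying the first equation below, and conjugacy gives the second:

$$\omega^\circ=\tfrac12\omega'-\nabla\Psi_i(\omega')/\Lambda,\qquad\nabla\phi_i(\omega^\circ)=\omega'-\omega^\circ=\tfrac12\omega'+\nabla\Psi_i(\omega')/\Lambda.\tag{13}$$

For $\lambda>0$, set

$$\mathcal C_i=\{(\omega,t):t+\lambda\phi_i(\omega)\le-1/\lambda\},\qquad\tilde f_i(x,y)=\Lambda\big(y_{z_i}-\tfrac12x_{z_i}\big).$$

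Let $\hat G$ be the average of $\tilde f_i(x,y_i(x))$ over the chain clients. It is globally $2\Lambda$-Lipschitz. We regard $G$ as a function of $x$ that does not depend on $t$.

**Lemma A.6 (Realization by projections).** For sufficiently small $\lambda$, independent of $U$, the following bounds hold on $\|x\|\le2\rho$:

$$|\hat G-G|\le1,\qquad\|\nabla\hat G-\nabla G\|\le1/(400\sqrt k).$$

*Proof.* For small $\lambda$, this ball is disjoint from $\mathcal C_i$. Let $\omega^\circ$ be the $\omega$-part of $\Pi_{\mathcal C_i}(x)$. Put $y=y_i(x)$ and $\mu=\lambda y_t\ge0$. The optimality conditions of the projection are

$$y_\omega=\omega-\omega^\circ=\mu\nabla\phi_i(\omega^\circ),\qquad\mu=1+\lambda t+\lambda^2\phi_i(\omega^\circ).$$

Thus $\omega^\circ=\mathrm{prox}_{\mu\phi_i}(\omega)$. It is no farther than $\omega$ from the minimizer of $\phi_i$, so $\omega^\circ$ and $y_\omega$ are bounded independently of $\lambda$. It follows that $\mu\to1$ uniformly as $\lambda\to0$. Also, $\mu$ is $\lambda$-Lipschitz.

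By (13), the preimage of $\omega^\circ$ is $\omega'=\omega+(1/\mu-1)y_\omega$. Hence both the supremum and the Lipschitz constant of $\omega'-\omega$ tend to zero. Again by (13),

$$\tilde f_i(x,y_i(x))=\tfrac\Lambda2(\mu z_i'-z_i)+\mu\,D_{z_i}\Psi_i(\omega').$$

The gradient of $D_{z_i}\Psi_i$ is uniformly continuous on bounded sets. The last expression therefore converges to $D_{z_i}\Psi_i(\omega)$ uniformly, together with its gradient. Different choices of $U$ give rotated copies of the same instance, so one $\lambda$ works for all of them. □

Give two further groups of $m'$ clients, one for each sign, the data

$$\mathcal C_\pm=\{(\omega,t):\pm t+\|\omega\|\le\rho\},\qquad\tilde f_\pm(x,y)=\pm12\Lambda y_t.$$

The projection formula for a second-order cone shows that their implicit objectives are $12\Lambda Q_\pm$, where

$$Q_\pm(x)=\max\big\{0,\ \tfrac12(\pm t+\|\omega\|-\rho),\ \pm t-\rho\big\}.$$

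Any remaining clients have $\tilde f_i=0$ and $\mathcal C_i=\mathbb R^n$. With $Q=Q_++Q_-$, the implicit objective is

$$f=\frac{2m'}mF,\qquad F=\hat G+6\Lambda Q,\qquad\frac27\le\frac{2m'}m\le\frac12.$$

For a coordinate set $\mathcal I$, call $w$ *$\mathcal I$-blind* if $\|w\|>4\rho$, or if $|\langle U_j,w\rangle|<\theta$ for all $j\notin\mathcal I$.

**Lemma A.7 (Global geometry).** We have $f(0)-\inf f\le CN$. If the $w$-part of $\bar x$ is $\mathcal I(N,1)$-blind, then

$$\mathrm{dist}(0,\partial_{\delta/2}f(\bar x))\ge1/(126\sqrt k).$$

*Proof.* The function $Q$ is $2$-Lipschitz and vanishes on $\mathcal D=\{|t|+\|\omega\|\le\rho\}$. Outside $\mathcal D$,

$$\langle\nabla Q(x),x\rangle\ge\|x\|/2.\tag{14}$$

To check this, assume $t\ge0$. An active piece of $Q_+$ contributes either $(t+\|\omega\|)/2$, or $t$ when $t\ge\|\omega\|+\rho$. The contribution of $Q_-$ is nonnegative, because it is convex and minimized at the origin.

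Thus $F$ has outward radial derivative at least $\Lambda$ outside $\mathcal D$. Its infimum is attained in $\mathcal D$, and the gap bound follows from Lemmas A.5(ii) and A.6.

Now consider the open ball of radius $\delta$ around $\bar x$. There are three cases.

*The ball is disjoint from $\mathcal D$.* Put $e=\bar x/\|\bar x\|$. In the ball, $x/\|x\|$ is within $C\delta/\rho$ of $e$. Since $F$ is $14\Lambda$-Lipschitz, $D_{-e}F\le-\Lambda/2$.

*The ball is contained in $\mathcal D$.* The direction $v$ of Lemma A.5(iii) satisfies $D_vF\le-1/(6\sqrt k)$, by Lemma A.6.

*The ball meets both $\mathcal D$ and its complement.* Then $\rho/2\le\|x\|\le3\rho/2$ in the ball. With $v$ and $e$ as above, take $v'=v-5e$. Inside $\mathcal D$ we have $D_{v'}Q=0$. Outside it, (14) gives

$$D_{v'}Q\le2-\tfrac52+C\delta/\rho\le0.$$

Lemmas A.5 and A.6 give, for large $C_\rho$,

$$D_{v'}\hat G\le-\frac1{5\sqrt k}+\frac{C(M^2k+M\delta)}\rho+\frac6{400\sqrt k}\le-\frac1{6\sqrt k}.$$

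In every case the direction has norm at most $6$. Apply (2) and multiply by $2/7$. □

### A.4 The lower bound

**Lemma A.8 (Local projections).** Draw $U$ uniformly among matrices with orthonormal columns. Let a $K$-local method use $R\le(N-1)\lfloor k/20\rfloor$ rounds. If

$$n_0\ge kN+C(\rho/\theta)^2\log(KmkN),$$

then the $w$-part of its output is $\mathcal I(N,1)$-blind with probability at least $9/10$.

*Proof.* Fix the method's randomness. Only the chain clients' sets depend on $U$, and projecting onto $Y_i$ is equivalent to projecting onto $\mathcal C_i$.

For a prefix $\mathcal I$, construct $\Psi_i^{\mathcal I}$, $\phi_i^{\mathcal I}$ and $\mathcal C_i^{\mathcal I}$ by replacing all columns of $U$ outside $\mathcal I$ with zero. Use the same $\Lambda$ and $\lambda$. The smoothness bounds are unchanged, so these sets are convex.

*Agreement of projections.* Let $\mathcal I=\mathcal I(b,j)$ with $j\equiv g(i)$ and $j\le k/10$. Project a query onto $\mathcal C_i^{\mathcal I}$, and let $\omega^\circ$ be the $\omega$-part of the answer. Let $\omega'=(w',z')$ be its preimage in (13), computed using $\Psi_i^{\mathcal I}$.

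Suppose $w'$ is $\mathcal I$-blind. By Lemma A.4(iii) and the cutoff, $\Psi_i=\Psi_i^{\mathcal I}$ near $\omega'$. By conjugacy, $\phi_i$ and $\phi_i^{\mathcal I}$ then have the same value and gradient at $\omega^\circ$. The necessary and sufficient KKT conditions for the projection involve only this value and gradient. Hence the answer is also the projection onto $\mathcal C_i$.

*Simulation.* Assign $\lfloor k/20\rfloor$ consecutive rounds to each block $b=1,\dots,N-1$. In the $a$-th round of block $b$, answer chain client $i$ using the prefix $\mathcal I(b,j)$, where $j\in\{2a-1,2a\}$ and $j\equiv g(i)$.

This prefix contains every prefix used by any client in an earlier round. Therefore, in the simulated run, all of this client's queries and preimages in the current round are functions of $U_{\mathcal I(b,j)}$. Likewise, the output is a function of $U_{\mathcal I(N,1)}$.

*Probability of blindness.* Given $U_{\mathcal I}$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n_0-kN$. By the standard spherical cap bound, a vector determined by $U_{\mathcal I}$ fails to be $\mathcal I$-blind with probability at most

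$$2kN\exp\big(-(n_0-kN)\theta^2/(32\rho^2)\big).$$

Take a union bound over the at most $RKm$ preimages and the output. With probability at least $9/10$, all are blind for their respective prefixes. On this event, induction over the queries shows that the real and simulated runs coincide. □

**Proof of Theorem 3.2.** (i) Multiply all sets by $2\eta/\delta$, and multiply all upper-level losses by $L/(12\Lambda)$. The resulting instance is linear-quadratic with $L$-Lipschitz upper-level losses. Choose

$$A=\frac{L}{3024\,C_2\epsilon},\qquad k=\big\lfloor\min\{A^{1/2}(m')^{1/4},A^2\}\big\rfloor,\qquad M=\frac A{\sqrt k},\qquad N=\Big\lfloor\frac{c_1\Delta}{\eta\epsilon}\Big\rfloor.$$

After scaling, the radius in Lemma A.7 is $\eta$, and its stationarity bound is

$$\frac{L}{12\Lambda}\cdot\frac1{126\sqrt k}=2\epsilon.$$

The gap is at most $C\eta\epsilon N\le\Delta$ for a small absolute $c_1$.

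The choice of $k$ gives $M\ge1$ and $k^3\le M^2m'$. Since $\Delta\le L^2\eta/\epsilon$, decreasing $c_1$ also gives $N\le A^2=M^2k$. Thus (7) holds. The conditions $\epsilon\le cL$ and $\Delta\ge L\eta$ give $k\ge20$ and $N\ge2$.

Moreover, $kN\le A^4$ and $(\rho/\theta)^2\le CM^4k^5\le CA^{10}$. The assumed dimension therefore suffices for Lemma A.8. Finally,

$$(N-1)\lfloor k/20\rfloor\ge Nk/80\ge cR^\star.$$

Lemmas A.7 and A.8 prove the claim for random $U$. Averaging gives a fixed $U$ for which it holds.

(ii) Use the same construction in dimension $n+2$ with $m'=1$, so that $z\in\mathbb R^2$. Restrict the upper-level variable to $z=0$. After reordering coordinates, the feasible sets are $(x,0,0)+Y_i$.

The second condition in (7) was used only in (12). On the slab $\|z\|_\infty<\tau$ there are no exceptional clients, so we may drop that condition and take $k=\lfloor A^2\rfloor$.

For a center with $\bar z=0$, the directions in the proof of Lemma A.7 have zero $z$-component. Their derivative bounds hold almost everywhere in the intersection of the ball with the slab. By continuity, the corresponding finite-difference bounds hold on every segment in that intersection, including those in $z=0$. Hence the stationarity bound holds for the restricted objective.

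Restriction cannot increase the gap, and Lemma A.8 is unchanged. The scaling in (i) now gives $Nk/80\ge c\Delta L^2/(\eta\epsilon^3)$ rounds. □
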